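# The asymptotic number of equivalence classes of isodual and iso-orthogonal codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear code is isodual if it is equivalent to its dual, and iso-orthogonal if it is equivalent to a subcode of its dual. For a fixed field $\mathbb F_q$ and growing length $n$, we determine the asymptotic number of inequivalent isodual codes under permutation, monomial and semilinear equivalence. Almost every monomial class contains a code with generator matrix $(I\mid A)$, where $A$ is symmetric. More generally, we count the inequivalent iso-orthogonal codes of each dimension $k$ with $\kappa+2\le k\le n/2$, where $\kappa=\sqrt{\log_q|G|}\sim\sqrt{n\log_q n}$ and $G$ is the equivalence group. We also show that a uniformly random code stops being iso-orthogonal at a sharp threshold, which is $\kappa$ or $\kappa+1/2$. The dimension of a uniformly random iso-orthogonal class is asymptotically a discrete Gaussian centred near $n/3$, whose shape depends on $n$ modulo $6$. As an application, we obtain the asymptotic numbers of self-dual binary and ternary matroids.

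## 1 Introduction

Duality is an involution on the equivalence classes of linear codes of length $n$, and it exchanges the dimensions $k$ and $n-k$. Di Giusto and Ravagnani [4] showed that the dimension of a random class is asymptotically a discrete Gaussian centred at $n/2$, and duality accounts for the symmetry of this distribution. The fixed points of the involution are the classes of *isodual* codes. Their analogues in smaller dimension are the *iso-orthogonal* codes, which are equivalent to a subcode of their dual.

We ask how many of these classes there are. Self-dual codes are the maximal totally isotropic subspaces of one fixed form, so they satisfy a mass formula. An isodual code may be totally isotropic for any form with a monomial Gram matrix. There are at least $n!$ such forms, most of them are neither symmetric nor alternating, and one code can be isotropic for many of them.

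This paper answers the question for fixed $q=p^h$ and growing length. Let $L_q=\prod_{i\ge1}(1+q^{-i})$. In Corollary 4.3 we prove that the numbers of monomial and of semilinear classes of isodual codes of length $2m$ are asymptotic to
$$\frac{L_q\,q^{m(m+1)/2}}{2^m\,m!\,(q-1)^m}\qquad\text{and}\qquad\frac{L_q\,q^{m(m+1)/2}}{h\,2^m\,m!\,(q-1)^m}.$$
The answer for permutation equivalence depends on $q$ modulo $4$. It is well known that $(I\mid A)$ generates a monomially isodual code when $A$ is symmetric. We show that this construction produces almost all monomial classes.

These formulas are the case $k=n/2$ of Theorem 4.1. Let $G$ be the equivalence group and $\kappa=\sqrt{\log_q|G|}$. The theorem counts the iso-orthogonal classes of every dimension $\kappa+2\le k\le n/2$. In almost all of them the form is unique up to a scalar, and it is alternating, Hermitian or symmetric according to $G$, $q$ and the parity of $n$.

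The behaviour changes at the lower end of this range. Theorem 5.1 gives an explicit $\tau\in\{\kappa,\kappa+1/2\}$ such that, for every fixed $\delta>0$, almost every code of dimension $k\le\tau-\delta$ is iso-orthogonal, and almost no code of dimension $k\ge\tau+\delta$ is. This statement concerns uniformly random codes rather than classes, and for $\delta<1/2$ it leaves at most one dimension undecided for each length. Finally, Theorem 6.1 finds the total number of iso-orthogonal classes and the limiting distribution of their dimension.

We briefly review the earlier work. The asymptotic number of all inequivalent codes was found by Wild [19] and Hou [8, 9, 12], and [4] treats a given dimension near $n/2$. Lefmann, Phelps and Rödl [14] for $q=2$, and Li, Wang and Zhou [15] for all $q$, proved that a random code almost surely has only scalar monomial automorphisms when $\min(k,n-k)\ge(2+\delta)\log_qn$. These results do not describe the sparse families considered here. The closest predecessor is Hou's asymptotic count of inequivalent binary self-dual codes [10]. Further enumerations for one fixed form appear in [7, 11, 13, 16]. Isodual codes have been studied through constructions such as double Toeplitz codes [17], and we borrow the term iso-orthogonal from Fan and Zhang [5], who use it for constacyclic codes. We are not aware of an earlier asymptotic enumeration of either family, even for $q=2$.

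**Outline.** Section 2 fixes the notation and states the problem. Section 3 bounds the number of codes that are isotropic for two different forms. Section 4 deduces the number of classes of given dimension, and Section 5 locates the threshold. Section 6 treats the total number of classes and the distribution of the dimension, and ends with the application to matroids.

## 2 Preliminaries and problem statement

The prime power $q=p^h$ is fixed and $n\to\infty$. Implied constants depend only on $q$, and on $\delta$ where it appears. All estimates are uniform in $k$ in the stated ranges. We write $[n]=\{1,\dots,n\}$ and $K_q=\prod_{i\ge1}(1-q^{-i})$, and recall that
$$q^{k(n-k)}\le\binom nk_q\le K_q^{-1}q^{k(n-k)},\qquad|\mathrm{GL}_k(\mathbb F_q)|\ge K_q\,q^{k^2}.$$

A **code** is a subspace $\mathcal C\subseteq\mathbb F_q^n$, and $\mathcal C^\perp$ is its dual with respect to $x\cdot y=\sum_ix_iy_i$. The **semilinear group** $\Gamma$ consists of the maps $g=(\sigma,M)\colon x\mapsto Mx^\sigma$, where $M$ is a monomial matrix and $\sigma\in\mathrm{Aut}(\mathbb F_q)$. It contains the **monomial group** $\mathfrak M$, given by $\sigma=1$, and the group $\mathfrak S$ of **permutation** matrices.

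Throughout, $G$ is one of these three groups, $\Delta$ is its subgroup of scalar matrices, and $\beta=|\Delta|$. Thus $\beta=1$ for $\mathfrak S$ and $\beta=q-1$ otherwise. The order of $G$ is $n!\,\beta^n$, multiplied by $h$ for $\Gamma$. We put
$$\kappa=\sqrt{\log_q|G|}\sim\sqrt{n\log_qn}.$$
Equivalence classes are $G$-orbits, and $\mathrm{Aut}(\mathcal C)$ is the stabiliser of $\mathcal C$ in $G$.

**Definition 2.1.** A code $\mathcal C$ is **$g$-isotropic** if $g\mathcal C\subseteq\mathcal C^\perp$. Let $\mathrm{Iso}(\mathcal C)$ be the set of all such $g\in G$. The code is **iso-orthogonal** if $\mathrm{Iso}(\mathcal C)\neq\emptyset$, and **isodual** if in addition $\dim\mathcal C=n/2$.

A code is $g$-isotropic exactly when the nondegenerate sesquilinear form $B_g(x,y)=x\cdot gy$ vanishes on it. For $g=(\sigma,M)\in G$, put $g^*=(\sigma^{-1},(M^{\mathsf T})^{\sigma^{-1}})\in G$. Then $g^{**}=g$ and
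$$B_g(x,y)=B_{g^*}(y,x)^\sigma,\tag{1}$$
so $g$ and $g^*$ have the same isotropic codes. We denote by $N_k(g)$ the number of $g$-isotropic codes of dimension $k$, and by $N_k(g,g')$ the number of those that are also $g'$-isotropic.

**Definition 2.2.** A nonzero $\sigma$-sesquilinear form $B$ is **reflexive** if $\sigma^2=1$ and $B(y,x)^\sigma=\lambda B(x,y)$ for a constant $\lambda\in\mathbb F_q^*$. Its **type** is

- $-1$ if $\sigma=1$ and $B$ is alternating;
- $0$ if $\sigma\neq1$, in which case $B$ is a multiple of a Hermitian form;
- $1$ otherwise, in which case $B$ is symmetric and not alternating.

We apply the same terms to $g$ through $B_g$. Thus $g$ is reflexive if and only if $g^*$ is a scalar multiple of $g$.

For $f=(\sigma,M)\in G$ and $\hat f=(\sigma,M^{-\mathsf T})$ we have $B_{\hat fgf^{-1}}(fx,fy)=B_g(x,y)^\sigma$. Hence $g\mapsto\hat fgf^{-1}$ maps $\mathrm{Iso}(\mathcal C)$ onto $\mathrm{Iso}(f\mathcal C)$ and preserves reflexivity and type. In particular, iso-orthogonality is a property of classes.

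We use the following classical counts [16, 18]. For $1\le k\le\nu/2$, a nondegenerate reflexive form on a space of dimension $\nu$ vanishes on exactly $P/\prod_{i=1}^k(q^i-1)$ subspaces of dimension $k$, where
$$P=\begin{cases}\prod_{i=0}^{k-1}(q^{\nu-2i}-1)&\text{for type }-1,\\[2pt]\prod_{i=\nu-2k+1}^{\nu}(q^{i/2}-(-1)^i)&\text{for type }0,\\[2pt]\prod_{i=0}^{k-1}(q^{\nu-1-2i}-1)&\text{for type }1,\ \nu\text{ odd},\\[2pt]\big(q^{\nu-k}-1+\eta\,(q^{\nu/2}-q^{\nu/2-k})\big)\prod_{i=1}^{k-1}(q^{\nu-2i}-1)&\text{for type }1,\ \nu\text{ even}.\end{cases}\tag{2}$$
Here $\eta=0$ for even $q$, and $\eta$ is the quadratic character of $(-1)^{\nu/2}\det B$ for odd $q$. There are no such subspaces when $k>\nu/2$. For a form of type $\varepsilon'$ and every $k\ge0$, their number is therefore
$$O\big(q^{k(\nu-k)-k(k+\varepsilon')/2}\big).\tag{3}$$

The permutation underlying a reflexive element of $G$ is an involution. Involutions are counted according to their fixed points by
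$$T_n(u)=\sum_{t}\frac{n!\,u^{n-2t}}{2^t\,t!\,(n-2t)!}\sim\frac1{\sqrt2}\Big(\frac ne\Big)^{n/2}e^{u\sqrt n-u^2/4}.\tag{4}$$
The estimate holds for fixed $u>0$. It is the saddle-point formula for the exponential generating function $e^{uz+z^2/2}$; see [6, Chapter VIII].

**Notation 2.3.** Let $\varepsilon$ be the smallest type of a reflexive element of $G$, and let $\mathcal R$ be the set of elements of $G$ of type $\varepsilon$. These are as follows.

| Case | $\varepsilon$ | $\lvert\mathcal R\rvert$ |
|---|---|---|
| $n$ even, unless $G=\mathfrak S$ and $q$ is odd | $-1$ | $(n-1)!!\,\beta^{n/2}$ |
| $n$ odd, $G=\Gamma$, $q$ a square | $0$ | $(\sqrt q+1)\,\beta^{n/2}\,T_n\big((\sqrt q-1)/\sqrt\beta\big)$ |
| all other cases | $1$ | $\beta^{n/2}\,T_n(\sqrt\beta)$ |

Indeed, each transposition allows $\beta$ choices of entries. Each fixed point allows $\beta$ choices in a symmetric matrix and $\sqrt q-1$ in a Hermitian one. The factor $\sqrt q+1=|\mathbb F_q^*/\mathbb F_{\sqrt q}^*|$ accounts for the multiples of Hermitian matrices.

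Let $\Phi(k,n)$ be the number of subspaces given by (2) for type $\varepsilon$ and $\nu=n$. If $\varepsilon=1$ and $n$ is even, we evaluate it with $\eta=1$ for $q\equiv1\pmod4$ and with $\eta=0$ for $q\equiv3\pmod4$. Finally, put
$$w_{\varepsilon'}(k)=q^{k(n-k)-k(k+\varepsilon')/2},\qquad F(k)=\sum_{g\in\mathcal R}N_k(g).$$

**Lemma 2.4.** *The following hold.*

1. *The group $G$ has at most $|G|^{1/2}e^{O(\sqrt n)}$ reflexive elements.*
2. *We have $|\mathcal R|\ge|G|^{1/2}n^{-O(1)}$. If $\varepsilon=1$, then $|\mathcal R|\ge|G|^{1/2}e^{\sqrt n}n^{-O(1)}$.*
3. *For $1\le k\le n/2$ we have $F(k)\sim|\mathcal R|\,\Phi(k,n)$. The ratio $\Phi(k,n)/w_\varepsilon(k)$ lies between two positive constants, and it tends to $1/K_q$ if $k$ and $n-2k$ tend to infinity.*

*Proof.* Each expression in the table bounds the number of elements of the corresponding type. Parts 1 and 2 then follow from (4) and Stirling's formula. The claims on $\Phi/w_\varepsilon$ follow from (2).

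We have $F(k)=|\mathcal R|\Phi(k,n)$ unless $G=\mathfrak S$, $n$ is even and $q\equiv3\pmod4$. In that case an involution with $t$ transpositions has $\eta=(-1)^{n/2+t}$. The sum of $\eta$ over $\mathcal R$ is therefore $\pm\mathrm{He}_n(1)$, where $\mathrm{He}_n$ is the monic Hermite polynomial. Cramér's inequality [1, 22.14.17] gives $\mathrm{He}_n(1)=O(\sqrt{n!})=o(|\mathcal R|)$. So the average of $\eta$ tends to $0$. Since (2) is affine in $\eta$ and $q^{n/2}\le q^{n-k}$, the result follows. ∎

**Problem statement.** Let $\mathcal I^G_{k,n}$ be the number of classes of iso-orthogonal codes of length $n$ and dimension $k$, and let $\mathcal I^G_n=\sum_k\mathcal I^G_{k,n}$. The same group $G$ defines both the classes and iso-orthogonality, so $\mathcal I^G_{m,2m}$ is the number of classes fixed by duality. We study the asymptotics of these numbers and of their ratio, and the probability that a random code is iso-orthogonal.

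## 3 Codes that are isotropic for two forms

We will show that $\mathcal I^G_{k,n}\sim F(k)/|G|$. There are two sources of error: codes that are isotropic for a nonreflexive $g$, and codes that are counted by several nonproportional elements of $\mathcal R$. By (1), a code of the first kind is isotropic for the two nonproportional elements $g$ and $g^*$. We can therefore treat both errors together.

**Notation 3.1.** Let $\mathcal P$ be the set of pairs $(g,g')\in G^2$ such that $g'$ is not a scalar multiple of $g$, and either $g'=g^*$ or both $g$ and $g'$ are reflexive. By Lemma 2.4,
$$|\mathcal P|\le|G|\,e^{O(\sqrt n)}.\tag{5}$$
For $g_1,\dots,g_t\in\Gamma$, each combination $\sum_ic_ig_i$ is an additive map on $\mathbb F_q^n$. We set
$$\mathrm{rk}(g_1,\dots,g_t)=\min_{c\in\mathbb F_q^t\setminus\{0\}}\log_q\Big|\mathrm{im}\sum_ic_ig_i\Big|.$$
A pair in $\mathcal P$ is **close** if $\mathrm{rk}(g,g')<\min(100k,n/2)$, and **far** otherwise.

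### 3.1 Large rank

When the rank is large, the equations that express isotropy are almost independent. We prove this by Weyl differencing, the classical approach to systems of forms of large rank (compare [2]). The case $j<k$ of the lemma is needed only in Section 5. Elsewhere we take $j=k$ and $J=[t]$.

**Lemma 3.2.** *Let $t\le4$ and $g_1,\dots,g_t\in\Gamma$. Suppose that $g_i^*=\lambda_ig_{i^*}$ for scalars $\lambda_i$ and an involution $i\mapsto i^*$ of $[t]$, possibly the identity. Let $1\le j\le k$, and let $J\subseteq[t]$ be nonempty and closed under this involution. Let $E\subseteq[t]\times[k]^2$ be such that every $(i,a,b)\in E$ satisfies*
$$(i^*,b,a)\notin E,\qquad\text{and}\qquad i\in J\ \text{ if }\max(a,b)>j.$$
*Assume $\mathrm{rk}(g_1,\dots,g_t)\ge100j$ and $\mathrm{rk}(g_i:i\in J)\ge100k$. Then, for independent uniform vectors $x_1,\dots,x_k\in\mathbb F_q^n$,*
$$\mathbb P\big(x_a\cdot g_ix_b=0\text{ for all }(i,a,b)\in E\big)=q^{-|E|}\big(1+O(q^{-j})\big).$$

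*Proof.* Let $\psi(u)=\exp(2\pi\sqrt{-1}\,\mathrm{Tr}(u)/p)$, an additive character of $\mathbb F_q$ that is invariant under field automorphisms. The probability equals
$$q^{-|E|}\sum_{y\in\mathbb F_q^E}\mathbb E\,\psi(f_y(x)),\qquad f_y(x)=\sum_{(i,a,b)\in E}y_{iab}\;x_a\cdot g_ix_b.$$
The term $y=0$ equals $1$. We bound the others.

Let $\sigma_i$ be the field automorphism of $g_i$. Define a $k\times tk$ matrix $Q=Q(y)$ by
$$Q_{a,(i,b)}=y_{iab},\qquad Q_{b,(i^*,a)}=\lambda_i\,y_{iab}^{\sigma_i^{-1}}\qquad\text{for }(i,a,b)\in E,$$
with all other entries zero. By the hypothesis on $E$, no entry is assigned twice. Equation (1) gives
$$\psi\big(f_y(x+z)-f_y(z)\big)=\psi(f_y(x))\;\psi\Big(\sum_az_a\cdot\sum_{i,b}Q_{a,(i,b)}\,g_ix_b\Big).$$
Averaging over $z$ and then over $x$, we obtain
$$|\mathbb E\,\psi(f_y)|^2\le\mathbb P\Big(\sum_{i,b}Q_{a,(i,b)}\,g_ix_b=0\text{ for all }a\Big).\tag{6}$$

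Order the columns $(i,b)$ by decreasing $b$ and put $Q$ in row echelon form. Let $\rho_1$ and $\rho_2$ be the numbers of pivots with $b>j$ and with $b\le j$. For each $b$ that carries a pivot, choose one corresponding row. It prescribes $(\sum_ic_ig_i)x_b$ in terms of $x_1,\dots,x_{b-1}$, for some $c\neq0$. If $b>j$, then $c$ is supported in $J$, since the columns $(i,b)$ with $i\notin J$ vanish.

Given $x_1,\dots,x_{b-1}$, this equation thus holds with probability at most $q^{-100k}$ if $b>j$, and at most $q^{-100j}$ if $b\le j$. Each $b$ carries at most four pivots, so (6) yields
$$|\mathbb E\,\psi(f_y)|\le q^{-12(k\rho_1+j\rho_2)}.$$

The vector $y$ is determined by two submatrices of $Q$. The first consists of the columns with $b>j$. It has rank $\rho_1$ and records every $y_{iab}$ with $\max(a,b)>j$. The second is the corner $a,b\le j$, which has rank at most $\rho_1+\rho_2$. There are at most $q^{(u+v)\rho}$ matrices of size $u\times v$ and rank at most $\rho$. Hence at most
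$$q^{5k\rho_1+5j(\rho_1+\rho_2)}\le q^{10(k\rho_1+j\rho_2)}$$
vectors $y$ have given $(\rho_1,\rho_2)$. Only $y=0$ has $\rho_1=\rho_2=0$. The other terms therefore sum in absolute value to at most $\sum_{(\rho_1,\rho_2)\ne(0,0)}q^{-2(k\rho_1+j\rho_2)}=O(q^{-j})$. ∎

**Corollary 3.3.** *If $(g,g')\in\mathcal P$, $1\le j\le k$ and $\mathrm{rk}(g,g')\ge100j$, then*
$$N_k(g,g')=O\big(q^{-\binom j2}\,w_{-1}(k)\big).$$

*Proof.* We count ordered bases $x_1,\dots,x_k$. Apply Lemma 3.2 to the first $j$ vectors, with $(g_1,g_2)=(g,g')$ and $E=\{(i,a,b):i\in[2],\ j\ge a>b\}$. It leaves $O(q^{nj-2\binom j2})$ choices for these vectors. Each later $x_a$ is orthogonal to the independent vectors $gx_1,\dots,gx_{a-1}$, which leaves at most $q^{n-a+1}$ choices. So there are $O(q^{nk-\binom k2-\binom j2})$ bases. Now divide by $|\mathrm{GL}_k(\mathbb F_q)|$. ∎

### 3.2 Small rank

Consider a matrix of rank $r$ with at most $t$ nonzero entries in each row and column. It has at most $tr$ nonzero rows, because $r$ of its columns span the others. Likewise it has at most $tr$ nonzero columns. For $t\le4$, there are therefore $n^{O(r)}$ such $n\times n$ matrices.

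**Lemma 3.4.** *Let $(g,g')\in\mathcal P$ have $r=\mathrm{rk}(g,g')<n/2$. Then $g=(\sigma,M)$ and $g'=(\sigma,M')$ for a common $\sigma$ with $\sigma^2=1$. Moreover, there are $\lambda\in\mathbb F_q^*$ and $S\subseteq[n]$, with $|S|\le4r$, such that $D=M'-\lambda M$ has rank $r\ge1$ and is supported in $S\times S$.*

*Fix such $\lambda$ and $S$ for each pair. The number of pairs with given $r$ is at most $n^{O(r)}|G|^{1/2}e^{O(\sqrt n)}$. At most $n^{O(r)}|G|^{1/2}$ of them satisfy $M_{ii}=0$ for all $i\notin S$.*

*Proof.* A combination $cg+c'g'$ attaining the minimum has $cc'\neq0$. Suppose that $g$ and $g'$ have different field automorphisms. The kernel is then the fixed set of a semilinear map with a nontrivial automorphism. Fixed vectors that are independent over the fixed field of this automorphism are independent over $\mathbb F_q$. So the kernel has at most $q^{n/2}$ elements, contradicting $r<n/2$.

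The automorphisms thus agree, and $\sigma^2=1$ by the definition of $\mathcal P$. Take $\lambda=-c/c'$, and let $S$ index the nonzero rows and columns of $D$. We have $D\ne0$ because $g$ and $g'$ are not proportional.

There are $n^{O(r)}$ choices for $(\sigma,\lambda,S,D)$, and it remains to count the matrices $M$. Whether $g'=g^*$ or $g$ is reflexive, there is a scalar $\lambda'\ne0$ such that
$$M_{li}^\sigma=\lambda'M_{il}\qquad\text{for all }i\notin S\text{ and all }l.$$
The permutation $\pi$ defined by $M_{i,\pi(i)}\ne0$ therefore satisfies $\pi^2(i)=i$ for $i\notin S$. It follows that $\pi$ preserves $S'=S\cup\pi(S)$ and is an involution on its complement.

There are $n^{O(r)}$ choices for $\lambda'$, $S'$ and the block of $M$ on $S'$. The other block has some size $n'\le n$, and it is determined by an involution and one entry for each cycle. This gives at most $\beta^{n'/2}T_{n'}(\sqrt\beta)\le|G|^{1/2}e^{O(\sqrt n)}$ choices. If the involution has no fixed points, it gives at most $\beta^{n'/2}(n'-1)!!\le|G|^{1/2}$. ∎

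**Lemma 3.5.** *Let $g\in\Gamma$, and let $W\subseteq\mathbb F_q^n$ be a subspace of codimension $c$ on which $B_g$ is reflexive of type $\varepsilon'$. For $k\le n/2$, the number of $g$-isotropic codes of dimension $k$ contained in $W$ is*
$$O\big((c+1)\,q^{c^2-ck}\,w_{\varepsilon'}(k)\big).$$

*Proof.* Put $\nu=n-c$ and $s(k)=k(k+\varepsilon')/2$. The radical of the restricted form has dimension $d\le c$, and the quotient by it carries a nondegenerate form of type $\varepsilon'$.

Consider the codes that meet the radical in dimension $a$. There are $\binom da_q$ choices for the intersection, and (3) bounds the number of images in the quotient. Given both, there are $q^{(k-a)(d-a)}$ codes. The total is
$$O\big(q^{a(d-a)+(k-a)(\nu-k)-s(k-a)}\big).$$
Since $s(k)-s(k-a)\le ak$, this exponent exceeds $k(\nu-k)-s(k)$ by at most
$$a(d-a+2k-\nu)\le a(2c-a)\le c^2.$$
Summing over $a\le c$ gives the result. ∎

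**Proposition 3.6.** *For $\kappa/2\le k\le n/2$, the sum of $N_k(g,g')$ over all close pairs is $o(F(k))$.*

*Proof.* In this range $e^{O(\sqrt n)}=q^{o(k)}$ and $\log n=O(\log k)$. Lemma 2.4 gives
$$F(k)\ge|G|^{1/2}\,w_\varepsilon(k)\,q^{-o(k)}.\tag{7}$$
We group the pairs according to $r=\mathrm{rk}(g,g')$.

First let $r>k^{2/3}$, and put $j=\lfloor r/100\rfloor\le k$. We combine Corollary 3.3 and Lemma 3.4 with (7) and the inequality $w_{-1}(k)\le q^kw_\varepsilon(k)$. The pairs of rank $r$ contribute at most
$$n^{O(r)}\,q^{k+o(k)-\binom j2}F(k)\le q^{-r}F(k)$$
for large $n$, because $k+r\log n=o(r^2)$. The sum over these $r$ is $o(F(k))$.

Now let $1\le r\le k^{2/3}$, and use the notation of Lemma 3.4. Suppose that $\mathcal C$ is isotropic for $g$ and $g'$. The form $B_{g'}-\lambda B_g$ vanishes on $\mathcal C$ and involves only the coordinates in $S$. It therefore vanishes on
$$W=\mathcal C+\langle e_i:i\notin S\rangle,$$
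where the $e_i$ are the standard basis vectors. There are at most $q^{|S|^2}\le q^{16r^2}$ possibilities for $W$. Its codimension $c$ is at most $4r$. It is at least $r/2$, since a form of rank $r$ vanishes on $W$.

The restriction of $B_g$ to $W$ is nonzero, as $c<n/2$, and it is reflexive. This is clear if $g$ is reflexive. Otherwise $g'=g^*$, and it follows from (1) and the equality $B_{g^*}=\lambda B_g$ on $W$. Let $\varepsilon'$ be the type of the restriction. By Lemma 3.5, the number of codes belonging to a given $W$ is at most
$$q^{O(r^2)-k\left(c+(\varepsilon'-\varepsilon)/2\right)}\,w_\varepsilon(k).\tag{8}$$

Unless $(c,\varepsilon',\varepsilon)=(1,-1,1)$, we have $c+(\varepsilon'-\varepsilon)/2\ge c/2\ge r/4$. By Lemma 3.4 and (7), all such $W$ together contribute at most
$$\sum_{1\le r\le k^{2/3}}q^{o(k)+O(r^2+r\log n)-rk/4}\,F(k)\le\sum_{r\ge1}q^{-rk/5}F(k)=o(F(k)).$$

In the remaining case $r\le2$, and (8) is $O(w_1(k))$. The form $B_g$ is alternating on $W$, so $M_{ii}=B_g(e_i,e_i)=0$ for all $i\notin S$. By the last statement of Lemma 3.4, the contribution is at most $n^{O(1)}|G|^{1/2}w_1(k)$. Since $\varepsilon=1$, Lemma 2.4 gives $F(k)\ge e^{\sqrt n}n^{-O(1)}|G|^{1/2}w_1(k)$. So this contribution is also $o(F(k))$. ∎

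## 4 Asymptotics of $\mathcal I_{k(n),n}$ and of the number of isodual codes

Call a code **typical** if $\mathrm{Iso}(\mathcal C)=\Delta g$ for some $g\in\mathcal R$. This is a property of its class. For every $g\in\mathrm{Iso}(\mathcal C)$ we have
$$g\,\mathrm{Aut}(\mathcal C)\subseteq\mathrm{Iso}(\mathcal C),\tag{9}$$
so a typical code has $\mathrm{Aut}(\mathcal C)=\Delta$. The same inclusion lets us pass from codes to classes without estimating automorphism groups separately.

**Theorem 4.1.** *Fix $\delta>0$, and assume that $k=k(n)$ satisfies*
$$\kappa+1+\varepsilon/2+\delta\le k\le n/2.\tag{$\star$}$$
*Then*
$$\mathcal I^G_{k,n}\sim\frac{|\mathcal R|}{|G|}\,\Phi(k,n)\qquad\text{as }n\to\infty,$$
*and the proportion of typical classes among these tends to $1$. In particular, both statements hold uniformly for $\kappa+2\le k\le n/2$.*

*Proof.* We first bound the far pairs. Corollary 3.3 applies to them with $j=\min(k,\lfloor n/200\rfloor)$. By (5) and (7), their contribution to $\sum_{\mathcal P}N_k(g,g')$ is at most
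$$q^{\kappa^2/2+(1+\varepsilon)k/2-\binom j2+o(k)}\,F(k).$$
Condition $(\star)$ gives $\kappa^2\le k^2-(2+\varepsilon+2\delta)k+O(1)$. So if $j=k$, the exponent is at most $-\delta k+o(k)$. If $j=\lfloor n/200\rfloor$, it tends to $-\infty$ because $\kappa^2=O(n\log n)$. Together with Proposition 3.6, this proves
$$\Sigma:=\sum_{(g,g')\in\mathcal P}N_k(g,g')=o(F(k)).$$

Next let $Y=\sum_{g\in G\setminus\mathcal R}N_k(g)$. The nonreflexive elements contribute at most $\Sigma$, since $N_k(g)=N_k(g,g^*)$. The reflexive ones have type at least $\varepsilon+1$. By (3), (7) and Lemma 2.4, they contribute at most $q^{-k/2+o(k)}F(k)$. Thus $Y=o(F(k))$.

Now consider the $F(k)+Y$ incidences $(\mathcal C,g)$ with $\dim\mathcal C=k$ and $g\in\mathrm{Iso}(\mathcal C)$. If $\mathcal C$ is not typical, then one of the following holds.

- The element $g$ is not in $\mathcal R$. There are $Y$ such incidences.
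- We have $g\in\mathcal R$, and $\mathrm{Iso}(\mathcal C)\cap\mathcal R$ contains an element outside $\Delta g$. There are at most $\Sigma$ such incidences.
- We have $\mathrm{Iso}(\mathcal C)\cap\mathcal R=\Delta g$, and $\mathrm{Iso}(\mathcal C)$ contains an element outside $\mathcal R$. There are at most $\beta Y$ such incidences.

So $o(F(k))$ incidences involve codes that are not typical, and $(1+o(1))F(k)$ involve typical codes.

The class of $\mathcal C$ contains $|G|/|\mathrm{Aut}(\mathcal C)|$ codes. By (9), every iso-orthogonal class accounts for at least $|G|$ incidences, and a typical class accounts for exactly $|G|$. Hence there are $(1+o(1))F(k)/|G|$ typical classes and $o(F(k)/|G|)$ others. Lemma 2.4 completes the proof. ∎

**Example 4.2.** For monomial equivalence and $\kappa+2\le k\le n/2$, the theorem reads
$$\mathcal I^{\mathfrak M}_{k,n}\sim\begin{cases}\dfrac{(n-1)!!}{n!\,(q-1)^{n/2}}\displaystyle\prod_{i=0}^{k-1}\frac{q^{n-2i}-1}{q^{i+1}-1}&\text{for even }n,\\[14pt]\dfrac{T_n(\sqrt{q-1})}{n!\,(q-1)^{n/2}}\displaystyle\prod_{i=0}^{k-1}\frac{q^{n-1-2i}-1}{q^{i+1}-1}&\text{for odd }n.\end{cases}$$

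The endpoint $k=n/2$ counts the classes fixed by duality.

**Corollary 4.3.** *As $m\to\infty$, the numbers of inequivalent isodual codes of length $2m$ satisfy*
$$\mathcal I^{\mathfrak M}_{m,2m}\sim\frac{L_q\,q^{m(m+1)/2}}{2^m\,m!\,(q-1)^m},\qquad\mathcal I^{\Gamma}_{m,2m}\sim\frac{L_q\,q^{m(m+1)/2}}{h\,2^m\,m!\,(q-1)^m},$$
$$\mathcal I^{\mathfrak S}_{m,2m}\sim\frac{L_q\,q^{m(m-1)/2}}{2^m\,m!}\times\begin{cases}q^m&\text{if }q\text{ is even},\\ e^{\sqrt{2m}-1/4}&\text{if }q\equiv1\pmod4,\\ \frac12\,e^{\sqrt{2m}-1/4}&\text{if }q\equiv3\pmod4.\end{cases}$$
*If $G\ne\mathfrak S$ or $q$ is even, then a proportion $1-o(1)$ of these classes contain a code with generator matrix $(I_m\mid A)$, where $A=A^{\mathsf T}$.*

*Proof.* By (2), $\Phi(m,2m)$ equals $\prod_{i=1}^m(q^i+1)$ if $\varepsilon=-1$, and $(1+\eta)\prod_{i=1}^{m-1}(q^i+1)$ if $\varepsilon=1$. Moreover $(2m-1)!!/(2m)!=1/(2^mm!)$, and (4) gives
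$$T_{2m}(1)\sim\tfrac12\,(2m-1)!!\;e^{\sqrt{2m}-1/4}.$$
The formulas now follow from Theorem 4.1.

For the last statement we have $\varepsilon=-1$, and it suffices to treat a typical code $\mathcal C$. Up to equivalence, $\mathcal C$ is isotropic for the form $u\cdot v'-v\cdot u'$ on pairs $(u,v),(u',v')\in\mathbb F_q^m\times\mathbb F_q^m$.

Let $U$ be the projection of $\mathcal C$ to the first factor, and let $H\subseteq[m]$ be an information set of $U$. Suppose that $(u,v)\in\mathcal C$, that $u$ vanishes on $H$, and that $v$ vanishes outside $H$. Then $u=0$, so $v\in U^\perp$, and hence $v=0$. Thus the coordinates $u_i$ for $i\in H$ and $v_i$ for $i\notin H$ form an information set of $\mathcal C$.

The maps $(u_i,v_i)\mapsto(v_i,-u_i)$ belong to $G$ and preserve the form. Applying them for $i\notin H$ gives a generator matrix $(I_m\mid A)$, and isotropy says that $A=A^{\mathsf T}$. ∎

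**Remark 4.4.** For $q=2$ the formulas reduce to $L_2\,2^{m(m-1)/2}/m!$. By Hou's theorem [10], the number of inequivalent binary self-dual codes of length $2m$ is asymptotic to the same expression with $(2m)!$ in place of $m!$. Isodual classes therefore outnumber self-dual ones by a factor asymptotic to $(2m)!/m!$.

## 5 The threshold for iso-orthogonality

Two families of forms compete in small dimension. There are about $|G|=q^{\kappa^2}$ general forms, each imposing $k^2$ equations. There are about $|G|^{1/2}$ forms in $\mathcal R$, each imposing in effect $k(k+\varepsilon)/2$ equations. This suggests that the second family determines the threshold when it consists of alternating forms, and the next theorem confirms it.

**Theorem 5.1.** *Let $\tau=\kappa+1/2$ if $\varepsilon=-1$, and $\tau=\kappa$ otherwise. Fix $\delta>0$, and let $\mathcal C$ be a uniformly random code of length $n$ and dimension $k=k(n)$. As $n\to\infty$,*
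$$\mathbb P(\mathcal C\text{ is iso-orthogonal})\to\begin{cases}1&\text{if }k\le\tau-\delta,\\0&\text{if }k\ge\tau+\delta.\end{cases}$$

*Proof.* Subcodes inherit iso-orthogonality, and a uniform subcode of a uniform code is uniform. The probability is therefore nonincreasing in $k$, and we may take $k=\lceil\tau+\delta\rceil$ or $k=\lfloor\tau-\delta\rfloor$. Then $100k<n/2$ for large $n$.

Independent uniform vectors $x_1,\dots,x_k$ are linearly independent with probability $1-o(1)$, and in that case their span is a uniform code. Upper bounds from Lemma 3.2 thus hold for $\mathcal C$ up to a factor $1+o(1)$.

*Above the threshold.* We bound the expected size of $\mathrm{Iso}(\mathcal C)$. By (3) and Lemma 2.4, the reflexive elements contribute at most
$$q^{(\kappa^2-k^2-\varepsilon k)/2+o(k)}\le q^{-\delta k+o(k)}.$$
By Proposition 3.6, the nonreflexive $g$ for which $(g,g^*)$ is close contribute less than this. For every other $g$, apply Lemma 3.2 to $(g,g^*)$ with $E=\{1\}\times[k]^2$. These elements contribute $O(q^{\kappa^2-k^2})=o(1)$ in total.

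*Below the threshold, for $\varepsilon=-1$.* Let $X=|\mathrm{Iso}(\mathcal C)\cap\mathcal R|$. By (2) and Lemma 2.4,
$$\mathbb EX=F(k)\Big/\binom nk_q\sim|\mathcal R|\,q^{-\binom k2}\ge q^{\delta k-o(k)}.$$
In $\mathbb EX^2$, the proportional pairs contribute $\beta\,\mathbb EX$. The close pairs contribute $o(\mathbb EX)$ by Proposition 3.6. For a far pair, Lemma 3.2 with $E=\{(i,a,b):i\in[2],\ a>b\}$ bounds the probability by $(1+o(1))q^{-2\binom k2}$. Hence $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$, and
$$\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1.$$

*Below the threshold, for $\varepsilon\ge0$.* Here we work with $x_1,\dots,x_k$. Let $\mathcal H$ be the set of linear elements of $G$ whose underlying permutation is an $n$-cycle, so that $|\mathcal H|\ge|G|/(hn)$. Let $X$ count the $M\in\mathcal H$ such that $x_a\cdot Mx_b=0$ for all $a,b$.

For $M\in\mathcal H$ and $n\ge3$, the matrices $M$ and $M^{\mathsf T}$ have disjoint supports. A nontrivial combination of them has no zero row, so $\mathrm{rk}(M,M^{\mathsf T})\ge n/2$ by the observation at the start of Section 3.2. Lemma 3.2 gives
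$$\mathbb EX\sim|\mathcal H|\,q^{-k^2}\ge q^{2\delta k-o(k)}.$$

For $M,M'\in\mathcal H$, put $r=\mathrm{rk}(M,M^{\mathsf T},M',M'^{\mathsf T})$. Given $M$ and $1\le s<n/2$, at most $n^{O(s)}$ matrices $M'$ have $r\le s$. Indeed, some nontrivial combination
$$D=c_1M+c_2M^{\mathsf T}+c_3M'+c_4M'^{\mathsf T}$$
has rank at most $s$, and necessarily $(c_3,c_4)\neq(0,0)$. There are $n^{O(s)}$ choices for $D$ and the coefficients. These determine $c_3M'+c_4M'^{\mathsf T}$, and hence the undirected cycle of $M'$. Once its orientation is chosen, they determine $M'$.

We split $\mathbb EX^2$ according to $r$, applying Lemma 3.2 to the four matrices in the order above.

- Let $r\ge100k$. We take $E=\{1,3\}\times[k]^2$. Each pair has probability $(1+o(1))q^{-2k^2}$, so these pairs contribute at most $(1+o(1))(\mathbb EX)^2$.
- Let $k^{2/3}<r<100k$. We take $j=\lfloor k^{2/3}/100\rfloor$, $J=\{1,2\}$ and $E=(\{1\}\times[k]^2)\cup(\{3\}\times[j]^2)$. These pairs contribute at most $|\mathcal H|\,n^{O(k)}q^{-k^2-j^2}=o(\mathbb EX)$, because $k\log n=o(j^2)$.
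- Let $r\le k^{2/3}$. We ignore the condition on $M'$. These pairs contribute at most $n^{O(k^{2/3})}\,\mathbb EX=q^{o(k)}\,\mathbb EX=o((\mathbb EX)^2)$.

As before, $\mathbb P(X>0)\to1$. This remains true after conditioning on linear independence. ∎

When $\varepsilon=-1$, condition $(\star)$ is exactly $\tau+\delta\le k\le n/2$. In this case Theorem 4.1 holds all the way down to the threshold.

## 6 Asymptotics of $\mathcal I_n$ and of $\mathcal I_{k(n),n}/\mathcal I_n$

Among all classes of codes, the dimension has two limiting distributions of nome $q^{-1}$, according to the parity of $n$ [4]. Among iso-orthogonal classes the centre moves to about $n/3$, and the nome becomes $q^{-3/2}$. Put
$$\mu=\frac{2n-\varepsilon}6,\qquad\Theta_q(\mu)=\sum_{k\in\mathbb Z}q^{-\frac32(k-\mu)^2}.$$
For a given field and notion of equivalence, the class of $\mu$ modulo $1$ depends only on $n$ modulo $6$.

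**Theorem 6.1.** *As $n\to\infty$,*
$$\mathcal I^G_n\sim\frac{|\mathcal R|}{|G|}\cdot\frac{\Theta_q(\mu)}{K_q}\;q^{(2n-\varepsilon)^2/24}\qquad\text{and}\qquad\sum_{k\in\mathbb Z}\left|\frac{\mathcal I^G_{k,n}}{\mathcal I^G_n}-\frac{q^{-\frac32(k-\mu)^2}}{\Theta_q(\mu)}\right|\to0,$$
*where $\mathcal I^G_{k,n}=0$ for $k$ outside $[0,n/2]$.*

*Proof.* We may restrict $n$ to one residue class modulo $6$. Completing the square gives
$$w_\varepsilon(k)=q^{\frac32\mu^2-\frac32(k-\mu)^2}.$$
Put $\Lambda=|\mathcal R|\,q^{3\mu^2/2}/(K_q|G|)$, so that $\Lambda\ge q^{n^2/6-O(n\log n)}$. There are only $q^{O(n\kappa)}=o(\Lambda)$ codes of dimension less than $\kappa+2$.

For all other $k$, Theorem 4.1 and Lemma 2.4 give $\mathcal I^G_{k,n}/\Lambda=O(q^{-\frac32(k-\mu)^2})$. They also show that $\mathcal I^G_{k,n}/\Lambda\to q^{-\frac32(k-\mu)^2}$ when $k-\mu$ is fixed. Both claims follow by dominated convergence. ∎

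**Example 6.2.** For monomial equivalence and $n\equiv0,1,2,3,4,5\pmod6$, the values of $\mu$ modulo $1$ are $\frac16,\frac16,\frac56,\frac56,\frac12,\frac12$. The last two give the $\theta_2$ distribution appearing in [4], now with nome $q^{-3/2}$. The other four limits are not symmetric. For semilinear equivalence with $q$ a square, the residues $n\equiv1,3,5$ give $\frac13,0,\frac23$ instead, and $n\equiv3$ yields the $\theta_3$ distribution.

**Counting self-dual matroids.** A matroid is self-dual if it is isomorphic to its dual. For $q\in\{2,3\}$, Brylawski and Lucas [3] proved that an $\mathbb F_q$-representation of a matroid is unique up to row operations and column scaling. The isomorphism classes of $\mathbb F_q$-representable matroids on $n$ elements therefore correspond to the monomial classes of codes of length $n$, and this correspondence respects duality. Corollary 4.3 gives the following result.

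**Corollary 6.3.** *As $m\to\infty$, the numbers of nonisomorphic self-dual binary and ternary matroids on $2m$ elements are asymptotic to*
$$\frac{L_2\,2^{m(m-1)/2}}{m!}\qquad\text{and}\qquad\frac{L_3\,3^{m(m+1)/2}}{4^m\,m!},$$
*respectively.*
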